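# The Subproblem Complexity of Non-Negative Least Squares with Implicitly Characterized Points

Claude

*Autonomous unpublished manuscript*

The non-negative least-squares (NNLS) problem asks for the point of a finitely generated cone in $\mathbb R^n$ that is closest to a target. When the generators are the solutions of an integer program, algorithms reach them by solving subproblems over that program. One subproblem with $n$ copies of the program suffices, and Fattahi, Dasu, and Ahmadi suggested that $O(n)$ subproblems with a single copy may also suffice. We study all algorithms of this kind: a subproblem may have any objective, any side constraints, and $k$ copies of the program. First, we show that for binary points and $k\le n-12$, every randomized algorithm needs $\Omega(n(n-k)/(k\log n))$ subproblems, even to decide whether the distance is zero. Second, we match this bound up to logarithmic factors whenever $k/n$ is bounded away from one, and we extend both bounds to general integer points. Finally, we allow many one-copy subproblems in each iteration. For $m$ points and a budget of $Q$ subproblems in a wide range, the optimal number of iterations is $\Theta(n\log m/\log Q)$, so Clarkson's reweighting method is optimal up to a constant factor.

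*Keywords:* Non-Negative Least-Squares, Column Generation, Oracle Complexity, Lower Bounds.

## 1. Introduction

In the non-negative least-squares (NNLS) problem, one projects a target point onto the convex cone generated by $m$ points in $\mathbb R^n$. Fattahi et al. (2019) study the case in which the points are the solutions of a satisfiability problem or a mixed-integer program, so that $m$ can be exponential in $n$. In their application, the points are the car configurations that a manufacturer can build, and the target is a demand forecast. Every access to the points requires solving an integer program. The number and size of these subproblems therefore govern the cost of an algorithm.

The projection is a combination of at most $n$ points, and Fattahi et al. use this fact in two ways. In their Appendix B, they give a single formulation with $n$ copies of the integer program, which they find too large to solve. In their section 3, they suggest that a well-designed algorithm may finish after $O(n)$ subproblems with one copy each. Their experiments also show nearly linear growth in $n$.

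Their own subproblem has a fractional objective, modeled with auxiliary variables and side constraints. A solver accepts many other subproblems. It can look for the deepest cut, exclude points already seen, draw a random point, or select several points that work well together. The question behind their suggestion is whether any such use of a solver achieves $O(n)$, and what is gained by using between $1$ and $n$ copies.

We answer this question up to logarithmic factors. For binary points, $\Omega(n^2/\log n)$ one-copy subproblems are necessary, whatever their objectives and side constraints. With $k\le 0.99n$ copies, the required number is $n^2/k$ up to logarithmic factors (Theorems 1 and 2). Thus, in the worst case, a subproblem with $k$ copies is worth essentially $k$ linear minimizations. With $0.99n$ copies one still needs $\Omega(n/\log n)$ subproblems, whereas with $n$ copies one is enough. We also determine, up to a constant factor, how many iterations are needed when one-copy subproblems are solved in parallel (Theorem 3). For $m=2^n$ integer points and a sufficiently large polynomial budget, the answer is $\Theta(n^2/\log n)$.

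Our contribution is the lower bounds. The upper bounds follow from known methods, and we prove them for completeness. Theorem 1 is a cutting-plane bound; see Grötschel et al. (1988), Jiang (2022), Dadush et al. (2022), and Halbey et al. (2027). The upper bound in Theorem 3 is the method of Clarkson (1995), with the larger multiplier used by Assadi et al. (2019).

Existing oracle lower bounds do not cover these subproblems. Nemirovski and Yudin (1983), Jaggi (2013), Klein and Young (2015), and Grimmer and Liu (2026) treat first-order or linear oracles. Vempala (2026) proves a nearly quadratic bound for the membership oracle of a convex body. Maass and Turán (1994) prove a quadratic bound for separating binary points when an adversary chooses the point that is returned. In our model, the algorithm chooses an arbitrary rule for selecting that point.

The closest techniques are those of Chan and Chen (2007) and Assadi et al. (2019), who nest planar instances to bound the number of passes needed for linear programming in fixed dimension. We borrow the idea of nesting, together with pointer chasing (Nisan and Wigderson 1993) and additive secret sharing. Lemma 3 is related to the standard sensitivity argument for disjunctive normal forms (see Boppana 1997). The new step is to divide every level of the nesting among $\Omega(n)$ groups of points, so that no selection rule can pass a level without returning a point from each group.

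Section 2 describes the problem and the class of algorithms. Section 3 constructs and analyzes the hard instances. We bound the number of subproblems in section 4 and the number of iterations in section 5. Section 6 concludes with the gaps that remain.

## 2. Problem Description

Let $\mathbb Y\subset\mathbb Z^n$ be a nonempty set of at most $m$ points, and let $\mathcal{CC}(\mathbb Y)$ be its convex cone. Given a target $\hat z\ne0$ and an invertible $n\times n$ matrix $W$, the problem is

$$\text{(P1):}\qquad \min\ h(z)=\|W(z-\hat z)\|_2^2\quad\text{s.t. } z\in\mathcal{CC}(\mathbb Y).$$

We denote its unique optimal solution by $z^*$. Problem (P0) is to decide whether $h(z^*)=0$. Any algorithm that approximates the optimal value of (P1) within a finite factor solves (P0). Our hard instances have $W=I$ and non-negative points, so they satisfy all assumptions of Fattahi et al. (2019). We write $\log$ for $\log_2$ and $[b]$ for $\{1,\dots,b\}$. Appendix A lists the main notations.

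A *$k$-copy subproblem* has the form

$$\min\ f(y^1,\dots,y^k)\quad\text{s.t. } y^1,\dots,y^k\in\mathbb Y,$$

where the algorithm chooses any function $f:(\mathbb Z^n)^k\to\mathbb R\cup\{+\infty\}$. The *answer* is an optimal tuple, with ties broken lexicographically.¹ Equivalently, the algorithm specifies a total order on $(\mathbb Z^n)^k$ and receives the first tuple that lies in $\mathbb Y^k$. This definition includes the following cases.

- Side constraints and auxiliary variables are covered by letting $f$ be the optimal value when the copies are fixed. This includes the subproblem of Fattahi et al.
- A pool of the $k$ best solutions is the answer to a $k$-copy subproblem.
- A random point with probability proportional to a weight $\omega(y)>0$ is obtained from $f(y)=E_y/\omega(y)$, where the $E_y$ are independent standard exponential variables.
- For $k=n$, minimizing the distance from $W\hat z$ to the cone of $Wy^1,\dots,Wy^n$ solves (P1).

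An algorithm knows $W$, $\hat z$, and the stated bounds on $\mathbb Y$, and it learns about $\mathbb Y$ only through subproblems.² In each *iteration*, it submits a batch of subproblems that may depend on its random choices and on the answers from earlier iterations. All other computation is free. It *solves* a problem if it is correct with probability at least $2/3$ on every instance. We count subproblems and iterations in the worst case.

## 3. Construction Methodology

We construct a random set $\mathbb Y$ with a special point $y^\star$. The target belongs to $\mathcal{CC}(\mathbb Y)$ but not to $\mathcal{CC}(\mathbb Y\setminus\{y^\star\})$, and many subproblems are needed before $y^\star$ appears in an answer. Subsection 3.1 presents a surrogate instance with two very large coordinates. Subsection 3.2 shows how little a subproblem reveals about it. Subsection 3.3 replaces the large coordinates with small ones.

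### 3.1. Surrogate Instance for Problem (P1)

The points are divided into $p$ groups. Each group describes a convex piecewise linear function of one variable $t$, and the special point is a piece that is active where the sum of these functions is smallest. Each successive digit of the minimizer is shared among all $p$ groups.

Fix integers $p\ge2$, $L\ge1$, and $b\ge\max\{p,2^{10}\}$, and set $M=b^8$. Consider the complete $b$-ary tree of depth $L$, in which the children of a node $v$ are $vs$ for $s\in[b]$. A node counts as being below itself.

Each internal node $v$ independently receives the following *data*. The *pointer* $s_v$ is uniform on $[b]$. The *shares* $\sigma_{v1},\dots,\sigma_{vp}$ are affine functions of $t$. For $i<p$, the slope and intercept of $\sigma_{vi}$ are uniform on $[b^3]$, and all these choices are independent. The last share is determined by

$$\sum_{i=1}^p\sigma_{vi}(t)=-p\,(2s_vt-s_v^2).\tag{1}$$

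Every coefficient of a share has absolute value at most $pb^3\le b^4$. Let $\ell(v)$ be the leaf reached from $v$ by following the pointers.

For a group $i\in[p]$ and a leaf $\ell$ below $v$, we define an affine function $A^v_{i\ell}$. Set $A^\ell_{i\ell}=0$. If $v$ has height $d\ge1$ and $\ell$ is below $vs$, set

$$A^v_{i\ell}(t)=M^d\bigl(2st-s^2+\sigma_{vi}(t)\bigr)+A^{vs}_{i\ell}\bigl(8b(t-s)\bigr).\tag{2}$$

Note that $A^v_{i\ell}$ depends on the data only through the shares of group $i$ on the path from $v$ to $\ell$. We write $\|A\|$ for the sum of the absolute values of the slope and intercept of $A$.

**Lemma 1.** *Fix any value of the data and a node $v$ of height $d$. There is $t_v\in[0,2b]$ such that, for all groups $i$ and leaves $\ell$ below $v$:*

*(a) $A^v_{i\ell}$ has integer coefficients and $\|A^v_{i\ell}\|\le4b^4M^d$;*

*(b) $\ell$ is determined by $i$ and $A^v_{i\ell}$;*

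*(c) $\sum_{i'=1}^p A^v_{i'\ell(v)}$ is the zero function;*

*(d) $A^v_{i\ell}(t_v)\le A^v_{i\ell(v)}(t_v)-1$ if $\ell\ne\ell(v)$.*

**Proof.** We use induction on $d$. For $d=0$, take $t_v=0$. For $d\ge1$, let $R(t)$ denote the last term of (2). Then

$$\|R\|\le8b(1+b)\cdot4b^4M^{d-1}\le64b^{-2}M^d.\tag{3}$$

(a) The coefficients are integers, and $\|A^v_{i\ell}\|\le M^d(2b+b^2+2b^4+64b^{-2})\le4b^4M^d$.

(b) By (3), the slope of $M^{-d}A^v_{i\ell}-\sigma_{vi}$ differs from $2s$ by less than $1$. This determines $s$. Equation (2) then determines $A^{vs}_{i\ell}$, and hence $\ell$.

(c) For $s=s_v$, the first terms of (2) sum to zero by (1). The last terms sum to zero by induction.

(d) Define $t_v=s_v+t_{vs_v}/(8b)$, so that $0\le t_v-s_v\le1/4$. If $\ell$ is below $vs_v$, the first terms of $A^v_{i\ell}$ and $A^v_{i\ell(v)}$ agree, and the claim follows by induction. If $\ell$ is below $vs$ with $s\ne s_v$, then

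$$(2s_vt_v-s_v^2)-(2st_v-s^2)=(t_v-s)^2-(t_v-s_v)^2\ge\tfrac9{16}-\tfrac1{16}=\tfrac12.$$

By (3), each of the two last terms has absolute value at most $128M^d/b\le M^d/8$ at $t_v$. The difference is therefore at least $M^d/4\ge1$. □

From now on, $A_{i\ell}$ and $t^*$ refer to the root. Let $v_0,v_1,\dots,v_L=\ell^*$ be the path that follows the pointers from the root. We call $\ell^*$ the *true leaf*. Set $N=b^{8L+5}$, which bounds every $\|A_{i\ell}\|$.

The surrogate instance has the points $(e_i,A_{i\ell})\in\mathbb Z^{p+2}$ and the target $(\mathbf 1,0)$. Here $e_i$ is a unit vector of $\mathbb R^p$, and an affine function is identified with its two coefficients. By Lemma 1(c), the $p$ points of the true leaf sum to the target. There is no other representation. Indeed, evaluating at $t^*$ and using Lemma 1(c) and (d) gives

$$\lambda\ge0,\quad \sum_\ell\lambda_{i\ell}=1\ \ \forall i,\quad\sum_{i,\ell}\lambda_{i\ell}A_{i\ell}=0\quad\Longrightarrow\quad\lambda_{i\ell^*}=1\ \ \forall i.\tag{4}$$

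### 3.2. Analysis of the Subproblems

We first show that a pointer is hard to guess when one share is missing.

**Lemma 2.** *Fix an internal node $v$ and a group $i$. Let $G\subseteq[b]$ be a set of at most $k$ elements that is a function of the shares $(\sigma_{vi'})_{i'\ne i}$. Then $\Pr[s_v\in G]\le4k/b$.*

**Proof.** The data of $v$ take $b\cdot b^{6(p-1)}$ equally likely values. By (1), they are determined by $s_v$ and $(\sigma_{vi'})_{i'\ne i}$. It therefore suffices to show that the latter tuple takes at most $4b^{6(p-1)}$ values. This is clear for $i=p$. For $i<p$, fix the shares other than $\sigma_{vi}$ and $\sigma_{vp}$. Since $2pb\le b^3$ and $pb^2\le b^3$, equation (1) leaves at most $2b^3$ values for each coefficient of $\sigma_{vp}$. □

An answer also reveals that all earlier tuples in the order are infeasible, and there may be exponentially many of them. The next lemma controls this information. Number the subproblems in order of submission. The *view* of subproblem $q$ consists of its own answer and all answers from earlier iterations.

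**Lemma 3.** *Run a deterministic algorithm on two sets $\mathbb Y$ and $\mathbb Y'$. Suppose both runs submit a $q$th subproblem, and both of its views contain only points of $\mathbb Y\cap\mathbb Y'$. Then the two views coincide.*

**Proof.** Suppose the runs agree before some iteration. They then submit the same batch. If the batch contains subproblem $q$, its answer belongs to the view in both runs. If subproblem $q$ comes later, all answers of the batch do. Each such answer is the first tuple of $(\mathbb Y\cap\mathbb Y')^k$ in the submitted order, so it is the same in both runs. The claim follows by induction. □

Now suppose that $\mathbb Y$ consists of a fixed set $\mathbb Y_0$ and further, pairwise distinct points $y(i,\ell)$, where $y(i,\ell)$ is a fixed function of $i$, $\ell$, and $A_{i\ell}$. We say that $y(i,\ell)$ has group $i$, and that it is below $v$ if $\ell$ is.

A *shortcut* occurs if, for some $q$, some $0\le j<L$, and some group $i$, both of the following hold:

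- the answer to subproblem $q$ contains a point below $v_{j+1}$;
- the view of subproblem $q$ contains no point of group $i$ below $v_j$.

**Proposition 1.** *If an algorithm submits at most $Q$ subproblems with $k$ copies, the probability of a shortcut is at most $4kpLQ/b$.*

**Proof.** Fix the random choices of the algorithm, and fix $q$, $j$, and $i$. Condition on the data at depths less than $j$, which determine $v=v_j$. Then condition on the data of all remaining nodes other than $v$. The data of $v$ still have their original distribution.

Let $\mathbb Y^-$ be obtained from $\mathbb Y$ by removing the points of group $i$ below $v$. By (2), the shares $(\sigma_{vi'})_{i'\ne i}$ determine $\mathbb Y^-$, including the leaves of its points. Fix these shares, and consider the possible values of $\sigma_{vi}$ for which subproblem $q$ is submitted and its view lies in $\mathbb Y^-$. By Lemma 3, all these values give the same answer.

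Let $G$ be the set of $s\in[b]$ such that this answer contains a point below $vs$. If there is no such value of $\sigma_{vi}$, let $G$ be empty. Then $|G|\le k$, and $G$ is a function of $(\sigma_{vi'})_{i'\ne i}$. A shortcut at $(q,j,i)$ implies $s_v\in G$, which has probability at most $4k/b$ by Lemma 2. Summing over $q$, $j$, and $i$ completes the proof. □

### 3.3. Instances with Bounded Coordinates

We next encode the surrogate instance in $\{0,\dots,\Gamma\}^n$, where $\Gamma\ge1$ is an integer. The binary case is $\Gamma=1$. Let $\beta=\Gamma+1$, let the integer $r$ satisfy $\beta^r>2N$, and let $n=p+6r$.

A *register* is a copy of $\mathbb R^{3r}$ with unit vectors $u_j,u'_j,u''_j$ for $0\le j<r$. For an integer $0\le x<\beta^r$ with base-$\beta$ digits $x_j$, define $\operatorname{dig}(x)=\sum_jx_ju_j$. The *carry points* of the register are

$$\kappa_j^1=\Gamma u_j+u'_j,\qquad\kappa_j^2=u_j+u''_j,\qquad\kappa_j^3=u_{j+1}+u'_j+u''_j\qquad(0\le j\le r-2).$$

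Let $\operatorname{val}$ be the linear function with values $\beta^j$, $-\Gamma\beta^j$, and $-\beta^j$ on $u_j$, $u'_j$, and $u''_j$. It vanishes on all carry points, and $\operatorname{val}(\operatorname{dig}(x))=x$.

We write $\mathbb R^n$ as the product of $\mathbb R^p$ and two registers. Let $\mathbb Y_0$ consist of the carry points of both registers, padded with zeros. If $A_{i\ell}(t)=a't+a''$, define

$$y(i,\ell)=\bigl(e_i,\ \operatorname{dig}(N+a'),\ \operatorname{dig}(N+a'')\bigr).$$

Let $\mathbb Y$ consist of $\mathbb Y_0$ and all points $y(i,\ell)$. These points are distinct by Lemma 1(b), so Proposition 1 applies. Finally, set $W=I$, $y^\star=y(1,\ell^*)$, and

$$\hat z=\bigl(\mathbf 1,\ p\operatorname{dig}(N),\ p\operatorname{dig}(N)\bigr)+p\sum_{y\in\mathbb Y_0}y.$$

The target does not depend on the data, and its entries are integers between $0$ and $4n\Gamma$.

**Lemma 4.** *For every value of the data, the optimal value of (P1) is (a) zero for $\mathbb Y$, and (b) at least $(9nb^2\beta^{2r})^{-1}$ for $\mathbb Y\setminus\{y^\star\}$.*

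**Proof.** (a) In either register, let $\delta=\sum_j\delta_ju_j$ be $p\operatorname{dig}(N)$ minus the corresponding part of $\sum_iy(i,\ell^*)$. Then $|\delta_j|\le p\Gamma$, and $\operatorname{val}(\delta)=0$ by Lemma 1(c). Define $\mu_j=\beta^{-j-1}\sum_{j'\le j}\beta^{j'}\delta_{j'}$, with $\mu_{-1}=0$. We have $|\mu_j|<p$, $\mu_{r-1}=0$, and $\delta_j=\beta\mu_j-\mu_{j-1}$. Hence

$$\delta=\sum_{j=0}^{r-2}\mu_j(\beta u_j-u_{j+1})=\sum_{j=0}^{r-2}\mu_j(\kappa^1_j+\kappa^2_j-\kappa^3_j).$$

Thus $\hat z$ is obtained with coefficient $1$ on each $y(i,\ell^*)$ and, in each register, positive coefficients $p+\mu_j$, $p+\mu_j$, and $p-\mu_j$ on $\kappa_j^1$, $\kappa_j^2$, and $\kappa_j^3$.

(b) Consider the linear function

$$\psi(x,x',x'')=x_1+t^*\operatorname{val}(x')+\operatorname{val}(x'')-\sum_{i=1}^p\bigl(A_{i\ell^*}(t^*)+N(t^*+1)\bigr)x_i.$$

It vanishes on $\mathbb Y_0$. Its value at $y(i,\ell)$ is $A_{i\ell}(t^*)-A_{i\ell^*}(t^*)$, plus $1$ if $i=1$. By Lemma 1(d), $\psi\le0$ on $\mathbb Y\setminus\{y^\star\}$. By Lemma 1(c), $\psi(\hat z)=1$. Every coefficient of $\psi$ has absolute value at most $\max\{2b\beta^r,6bN\}\le3b\beta^r$. The bound follows from the Cauchy–Schwarz inequality. □

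## 4. Number of Subproblems

In this section, $\mathbb Y\subseteq\{0,\dots,\Gamma\}^n$, and $B=\log(\Gamma+1)$ is the number of bits per coordinate. We show that the required number of subproblems is $n^2B/k$, up to factors logarithmic in $nB$, whenever $k/n$ is bounded away from one.

### 4.1. Upper Bound

**Theorem 1 (Upper Bound).** *Let $1\le k\le n$, and let the entries of $W$ and $\hat z$ be integers of absolute value at most $4n\Gamma$. A deterministic algorithm solves (P1) with $O(n^2\log(2n\Gamma)/k)$ subproblems with $k$ copies. For $k=1$, linear objectives suffice.*

**Proof.** We start with $k=1$. For $c$ with $c^T\hat z>0$, define $\varphi(c)=c^T\hat z/\|W^{-T}c\|_2$. Call $c$ *valid* if $c^Ty\le0$ for all $y\in\mathbb Y$. A valid $c$ satisfies $c^T\hat z\le c^T(\hat z-z^*)$, and hence $\varphi(c)^2\le h(z^*)$.

If $h(z^*)>0$, the optimality conditions show that $c^*=W^TW(\hat z-z^*)$ is valid and attains equality. Moreover, $z^*$ is the unconstrained least-squares fit on at most $n$ linearly independent points of $\mathbb Y$. By Cramer's rule, a positive multiple of $c^*$ is an integer vector with entries bounded by a known number $\Delta=(2n\Gamma)^{O(n)}$.

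Start with $\mathcal A=\{a\in\mathbb Z^n:\|a\|_\infty\le\Delta,\ a^T\hat z>0\}$. While $\mathcal A$ is nonempty, let $c$ be the centroid of its convex hull, and find a point $y\in\mathbb Y$ that maximizes $c^Ty$.

- If $c^Ty>0$, delete all $a\in\mathcal A$ with $a^Ty>0$.
- Otherwise, record $\varphi(c)^2$ and delete all $a\in\mathcal A$ with $\varphi(a)\le\varphi(c)$.

In both cases, the remaining vectors lie in a convex set that excludes $c$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960). Hence either the dimension of the hull drops, or its volume shrinks by this factor.

Measure volume in units of a unimodular lattice simplex in the affine hull. This volume is a positive integer. It does not increase when we pass to a lattice subpolytope, even one of lower dimension, because forming a lattice pyramid multiplies it by a positive integer. It is initially at most $n!(2\Delta)^n$. The algorithm therefore stops after $O(n^2\log(2n\Gamma))$ steps.

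The multiple of $c^*$ can be deleted only by the second rule. Thus the largest recorded value, or zero if there is none, equals $h(z^*)$. Let $S$ be the set of returned points. The run on $S$ is identical to the run on $\mathbb Y$, so the two optimal values agree. Projecting onto $\mathcal{CC}(S)$ therefore gives $z^*$.

For general $k$, we combine $k$ consecutive steps into one subproblem. Compare tuples by $y^1$ in the order of the first step. Compare tuples with the same $y^1$ by $y^2$, in the order that the second step would use after the answer $y^1$, and so on. The first feasible tuple consists of the $k$ answers. □

### 4.2. Lower Bound

The next theorem shows that neither more general objectives nor more elaborate uses of the copies can do much better.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. For all $\Gamma\ge1$ and $1\le k\le n-12$, there is a target $\hat z\in\{0,\dots,4n\Gamma\}^n$ such that every algorithm that solves (P0) for $W=I$ and all $\mathbb Y\subseteq\{0,\dots,\Gamma\}^n$ uses at least*

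$$c_0\,\frac{n(n-k)B}{k\log(nB)}$$

*subproblems with $k$ copies.*

We first prove a lemma that fixes the parameters of section 3.

**Lemma 5.** *Let $1\le r\le(n-k)/12$ be an integer and let $p=n-6r$. Let $b$ be the smallest power of two that is at least $2^{10}(nB)^4$, and suppose that $L=\lfloor rB/(14\log b)\rfloor\ge1$. If an algorithm uses at most $Ln/(4k)$ subproblems, then with probability at least $0.99$ it never receives $y^\star$, and its runs on $\mathbb Y$ and $\mathbb Y\setminus\{y^\star\}$ coincide.*

**Proof.** We have $2N<b^{14L}\le\beta^r$, so the construction applies. Also, $p\ge(n+k)/2$, so $p>k$ and $p\ge n/2$. We may assume that the algorithm submits one subproblem per iteration. Since $L\le nB$, Proposition 1 bounds the probability of a shortcut by $n^2L^2/b<0.01$.

Suppose that no shortcut occurs and $y^\star$ is received. Let $\tau_j$ be the first subproblem whose answer contains a point below $v_j$. The view of subproblem $\tau_{j+1}$ contains points of all $p$ groups below $v_j$. These points were returned by subproblems $\tau_j,\dots,\tau_{j+1}$. Therefore $k(\tau_{j+1}-\tau_j+1)\ge p$. Since $p>k$,

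$$\tau_{j+1}-\tau_j\ge\lceil p/k\rceil-1\ge\frac p{2k}\ge\frac n{4k}.$$

Summing over $j$ gives $\tau_L\ge1+Ln/(4k)$, a contradiction.

Finally, removing a point that appears in no answer changes no answer. □

**Completing the Proof of Theorem 2.** Take $r=\lfloor(n-k)/12\rfloor\ge(n-k)/24$. Since $n\ge13$, we have $\log b\le8\log(nB)$. Hence $L\ge\lfloor\Lambda\rfloor$, where

$$\Lambda=\frac{(n-k)B}{2688\log(nB)}.$$

Suppose that $\Lambda\ge1$. By Lemma 4, problem (P0) has different answers for $\mathbb Y$ and $\mathbb Y\setminus\{y^\star\}$. If an algorithm uses at most $Ln/(4k)$ subproblems, Lemma 5 shows that its two error probabilities sum to at least $0.99$. It then errs with probability greater than $1/3$ on some instance. Thus more than $Ln/(4k)\ge\Lambda n/(8k)$ subproblems are needed.

If $\Lambda<1$, then either $k\ge n/2$, or $n$ is bounded by an absolute constant. For small $c_0$, the claimed bound is then less than one, and it holds for the target $e_1$. □

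The same instances give a bound for algorithms that stop at an additive error $\varepsilon$.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for $1\le k\le n/2$ and $2^{-n}\le\varepsilon\le n^{-C}$. Estimating the optimal value of (P1) within $\varepsilon$, for $W=I$, $\mathbb Y\subseteq\{0,1\}^n$, and $\hat z\in[0,1]^n$, requires $\Omega\bigl(n\log(1/\varepsilon)/(k\log n)\bigr)$ subproblems with $k$ copies.*

**Proof.** Take $r=\lfloor\log(1/\varepsilon)/24\rfloor$ and divide the target by $4n$. This does not affect Lemma 5, whose proof does not use the target. For large $C$, we have $L\ge1$ and $L=\Omega(\log(1/\varepsilon)/\log n)$. By Lemma 4, one optimal value is zero and the other is at least $\varepsilon^{1/12}/(144n^3b^2)>2\varepsilon$. No estimate is correct for both instances, so Lemma 5 gives the claim. □

We note three further consequences. First, for $k\le n-12$, no function of $n$ alone bounds the number of subproblems for general integer points.

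Second, Theorem 2 also holds for membership in the convex hull. The coefficients in Lemma 4(a) sum to at most $p+8pr\le n^2$, so it suffices to add the origin to $\mathbb Y_0$ and divide the target by $n^2$.

Third, the binary lower bound does not require sets with long descriptions. Appendix B shows that it holds for the integer solutions of mixed-integer linear programs of polynomial size.

## 5. Number of Iterations

Column generation methods often solve many subproblems in parallel. We now take $k=1$, allow a total budget of $Q$ subproblems, and minimize the number of iterations. The coordinates are unrestricted, and the size of $\mathbb Y$ is measured by $m$.

**Theorem 3 (Optimal Number of Iterations).** *There is an absolute constant $C$ such that the following holds for $n\ge6$, $m\ge2$, and $(n\log m)^C\le Q\le m^{1/C}$. The least number of iterations in which (P1) can be solved with at most $Q$ one-copy subproblems, for all sets of at most $m$ points, is*

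$$\Theta\!\left(\frac{n\log m}{\log Q}\right).$$

*The lower bound holds for (P0) with $W=I$ and non-negative coordinates of $O(\log m)$ bits.*

**Proof.** *(Upper bound.)* Let $\theta=\sqrt Q$, $\eta=1/(n\theta)$, and $T=\lfloor n\ln m/(\ln\theta-1)\rfloor+1$. Give every point weight $1$, and perform $T$ iterations. In each one, draw $O(n^2\theta\log Q)$ independent points in proportion to their weights. Let $z$ solve (P1) for the sample. Multiply by $\theta$ the weight of every $y$ with $y^T\nabla h(z)<0$.

The $\eta$-net theorem (Haussler and Welzl 1987) states that a sample of size $O((n/\eta)\log(n/(\eta\pi)))$ meets, with probability at least $1-\pi$, every halfspace of relative weight greater than $\eta$. We take $\pi=1/(3T)$. By the optimality of $z$, the reweighted halfspace contains no sampled point. Hence, with probability at least $2/3$, the total weight grows by a factor of at most $1+1/n$ in every iteration.

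Fix at most $n$ points whose cone contains $z^*$. If none of them is reweighted in some iteration, then $(z^*)^T\nabla h(z)\ge0=z^T\nabla h(z)$, and convexity shows that $z$ is optimal. If no iterate is optimal, one of these points therefore reaches weight $\theta^{T/n}$. This gives $\theta^{T/n}\le me^{T/n}$, contrary to the choice of $T$. Thus the best iterate is $z^*$. For large $C$, the number of subproblems is at most $Q$, and $T=O(n\log m/\log Q)$.

*(Lower bound.)* Set

$$p=2,\qquad D=\lfloor n/6\rfloor,\qquad b=2^{10}Q^2,\qquad L=\lfloor\log m/\log b\rfloor-2.$$

We have $\log b\le6\log Q$, so $L\ge\log m/(12\log Q)$ for $C\ge36$. Also, $DL\le Q$.

There are $D$ *stages*. Each contains $b$ independent trees from subsection 3.1, indexed by $w\in[b]$. Every leaf also receives an independent uniform *label* in $[b]$. Let $w_1=1$, and let $w_{g+1}$ be the label of the true leaf of tree $w_g$ in stage $g$.

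Each stage has six coordinates: two for the group, two for the affine function, and two *link* coordinates. Consider group $i$ and leaf $\ell$, with label $w'$, of tree $w$ in stage $g$. Its point has the entries

$$\bigl(e_i,\ A_{i\ell}+(N,N),\ (w,w^2)\bigr)$$

in stage $g$. If $g<D$, it has $(b-w',\,b^2-w'^2)$ in the link coordinates of stage $g+1$. Its other entries are zero.

The target has $(1,1)$ in the group coordinates and $(2N,2N)$ in the affine coordinates of every stage. Its link coordinates are $(2,2)$ in stage $1$ and $(2b,2b^2)$ in later stages, and any unused coordinates are zero. The points are distinct and non-negative. There are $2Db^{L+1}\le m$ of them, and their coordinates have $O(\log m)$ bits.

The $2D$ points at the true leaves of the trees $w_1,\dots,w_D$ sum to the target. We show by induction on $g$ that every representation $\lambda$ of the target uses exactly these points. The group coordinates force total coefficient $1$ on each group of stage $g$. The link coordinates, together with the induction hypothesis when $g>1$, give

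$$\sum\lambda\,(w,w^2)=2(w_g,w_g^2),$$

where the sum is over the points of stage $g$. Hence $\sum\lambda(w-w_g)^2=0$, so only tree $w_g$ is used. The affine coordinates and (4) then force its true leaf. Consequently, removing a point $y^\star$ of the true leaf of tree $w_D$ in stage $D$ changes the answer to (P0).

We next exclude two kinds of unlikely events.

First, the index $w_g$ is determined by earlier stages. Conditioning on all labels and all other trees, we may apply Proposition 1 to tree $w_g$ of stage $g$. A shortcut in this tree has probability at most $8LQ/b$.

Second, consider the event that subproblem $q$ returns a point of tree $w_{g+1}$ in stage $g+1$, while its view contains no point of the true leaf of tree $w_g$ in stage $g$. Condition on everything except the label $w_{g+1}$ of that leaf. Only the two points of that leaf depend on this label. By Lemma 3, all labels for which the view avoids those points give the same answer. This answer lies in only one tree, so the event has probability at most $1/b$.

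The total probability of these events is at most $9DLQ/b<0.01$. Suppose that none occurs and $y^\star$ is received. Let $\tau_{g,j}$ be the first iteration that returns a point below node $v_j$ of tree $w_g$ in stage $g$. An answer below $v_{j+1}$ has points of both groups below $v_j$ in its view. One of them comes from an earlier iteration, so $\tau_{g,j}<\tau_{g,j+1}$. Excluding the second kind of event gives $\tau_{g,L}\le\tau_{g+1,0}$. Hence $\tau_{D,L}>DL$.

An algorithm with at most $DL$ iterations therefore has the same run with and without $y^\star$, with probability at least $0.99$. As in Theorem 2, it cannot solve (P0). Finally, $DL\ge n\log m/(144\log Q)$. □

## 6. Conclusions

We studied algorithms that solve NNLS with implicit points through arbitrary subproblems. For binary points, no such algorithm finishes after $O(n)$ one-copy subproblems on all instances. More generally, the product of the number of copies and the number of subproblems must be nearly $n^2$ until the number of copies approaches $n$. When subproblems are solved in parallel, reweighted random sampling attains the optimal number of iterations.

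Two gaps remain. For binary points and $k\le0.99n$, Theorems 1 and 2 differ by a factor of $O(\log^2n)$. For $k=n-o(n)$, they differ by an additional factor of $n/(n-k)$. Our results are also worst-case statements, and they do not rule out linear behavior on particular industrial families.

## Endnotes

1. A tuple is returned even if its objective value is $+\infty$, which can only help the algorithm. The proofs apply to any fixed tie-breaking order.

2. The algorithm does not inspect the constraints that define $\mathbb Y$. Some such restriction is necessary when computation outside the subproblems is free.

## References

Assadi S, Karpov N, Zhang Q (2019) Distributed and streaming linear programming in low dimensions. *Proc. PODS*.

Boppana RB (1997) The average sensitivity of bounded-depth circuits. *Inform. Processing Lett.* 63(5).

Braverman M (2010) Polylogarithmic independence fools AC⁰ circuits. *J. ACM* 57(5).

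Chan TM, Chen EY (2007) Multi-pass geometric algorithms. *Discrete Comput. Geom.* 37(1).

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2).

Dadush D, Végh LA, Zambelli G (2022) On finding exact solutions of linear programs in the oracle model. *Proc. SODA*. Full version: arXiv:2606.11820.

Fattahi A, Dasu S, Ahmadi R (2019) The weighted non-negative least-squares problem with implicitly characterized points. *Oper. Res.* 67(4).

Grimmer B, Liu N (2026) Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10(4).

Halbey J, Welzel K, Pokutta S (2027) Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

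Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proc. ICML*.

Jiang H (2022) Minimizing convex functions with rational minimizers. *J. ACM* 70(1).

Klein P, Young NE (2015) On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44(4).

Maass W, Turán G (1994) How fast can a threshold gate learn? *Computational Learning Theory and Natural Learning Systems*, Vol. 1 (MIT Press).

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1).

Vempala SS (2026) A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.

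## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Dimension and bound on the number of points |
| $k,\ Q$ | Copies per subproblem and total number of subproblems |
| $\Gamma,\ B,\ \beta$ | Largest coordinate, $\log(\Gamma+1)$, and $\Gamma+1$ |
| $p,\ b,\ L$ | Number of groups, and arity and depth of the tree |
| $s_v,\ \sigma_{vi}$ | Pointer and shares of node $v$ |
| $A_{i\ell},\ N$ | Affine function of group $i$ and leaf $\ell$, and a bound on its coefficients |
| $\ell^*,\ y^\star$ | True leaf and the point that decides (P0) |
| $r,\ D$ | Digits per register and number of stages |

## Appendix B: Compact Formulations of the Hard Instances

**Proposition 2.** *For $\Gamma=1$, Theorem 2 remains true if $\mathbb Y$ is restricted to sets of integer feasible solutions of mixed-integer linear programs of size $n^{O(1)}$ whose only integer variables are $y\in\{0,1\}^n$.*

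**Proof.** We use the following theorem of Braverman (2010). For every fixed depth, there is a constant $C'$ such that replacing uniform input bits with $(\log S)^{C'}$-wise independent uniform bits changes the acceptance probability of any Boolean circuit of that depth and size $S\ge4$ by at most $0.01$. The circuit may have negations, and AND and OR gates of unbounded fan-in.

In Lemma 5, $b$ is a power of two. The data are therefore given by $n^{O(1)}$ uniform bits at each of at most $2^n$ nodes. Fix the random choices of the algorithm.

For a given $y\in\{0,1\}^n\setminus\mathbb Y_0$, the event $y\in\mathbb Y$ is an OR of ANDs of literals, with one AND for each leaf and each suitable value of the data on its path. The event that a tuple lies in $\mathbb Y^k$ is an AND of such events. The event that a given sequence of answers occurs is an AND of tuple events and their negations. Finally, the event that $y^\star$ is received is an OR over sequences of answers, choices of the true leaf, and values of the data on its path.

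This circuit has constant depth and size $2^{n^{O(1)}}$. Thus Lemma 5 holds with $0.98$ in place of $0.99$ when the bits are only $\nu$-wise independent, for some $\nu=n^{O(1)}$. Lemmas 1 and 4 hold for all values of the data, so the proof of Theorem 2 still applies.

Generate such bits by evaluating a random polynomial of degree less than $\nu$ over a binary field with $2^{O(n)}$ elements, taking one bit of each value. Once the polynomial is fixed, the data of any node can be computed in polynomial time. The decoding in Lemma 1(b) then gives a circuit of polynomial size for membership in $\mathbb Y$, and also one for $\mathbb Y\setminus\{y^\star\}$.

Represent each gate with a continuous variable. Use $\chi=1-\chi'$ for a negation. For an AND gate, use $0\le\chi\le\chi'$, $\chi\le\chi''$, and $\chi\ge\chi'+\chi''-1$. For binary $y$, these constraints force the correct gate values. Requiring the output to equal $1$ gives the desired program. □
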